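# On Three Axioms for the Qualitative Weighing of Pros and Cons

Claude

*Autonomous unpublished manuscript*

## Abstract

The bipolar possibility rule settles a choice by the strongest reason at stake, counting a reason against one option as a reason for the other. Dubois, Fargier and Bonnefon characterized it on finite power sets by fifteen conditions. We show that three independent axioms characterize the rule, written with one possibility measure for the pros and one for the cons, on every join-semilattice with a least element. They are completeness, global negligibility, and a contextual form of closeness preservation. On a finite power set, adding status quo consistency gives back the original rule, in which each argument has a single polarity. Completeness and negligibility can also be dropped: reflexivity and contextual closeness characterize the unanimity of a family of bipolar possibility rules. On finite power sets we find the exact number of rules needed in the worst case. If the original closeness axiom is used instead, importance levels become intervals, provided the domain is a distributive lattice. Finally, we characterize the rule for finitely many criteria with graded bipolar scales.

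## 1. Introduction

Someone who hesitates between two flats can usually say which advantages and drawbacks matter most, but can seldom put numbers on them. Numerical models such as Cumulative Prospect Theory (Tversky & Kahneman, 1992) keep gains and losses apart, but need cardinal information. Comparative possibility theory (Lewis, 1973; Dubois, 1986) needs only a ranking, but treats reasons of one sign.

Dubois, Fargier and Bonnefon (2008), henceforth DFB, combined the two viewpoints. They split a finite set $X$ of arguments into pros $X^+$ and cons $X^-$, give each argument an ordinal importance $\pi(x)$, and compare sets of arguments by

$$A\succeq^\pi B\iff \max_{x\in A^+\cup B^-}\pi(x)\ \ge \max_{x\in B^+\cup A^-}\pi(x).$$

Here $A^\pm=A\cap X^\pm$. Throughout the paper, an empty maximum is the bottom level $0$.

The main theorem of DFB, their Theorem 1, characterizes this rule by fifteen conditions. Eight define a monotonic bipolar set-relation. Four more, called simple grounding, make the ranking of individual arguments well behaved. The last three are completeness, global negligibility (GNEG) and global closeness preservation (GCLO).

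That theorem has three limitations. It postulates the ranking of individual arguments, so each argument must be available as an option on its own. It requires finitely many all-or-nothing arguments, and DFB leave graded criteria for future work. It also covers no incomplete preference.

We address all three. Our main result, Theorem 1, characterizes the two-measure form of the rule by three axioms, on any domain that has a union operation and an empty option. It assumes no monotony, no polarity and no ranking of individual arguments. One of the three axioms is a strengthening of GCLO, and the theorem also determines what GCLO itself yields. As a consequence, seven of the fifteen original conditions already give the rule $\succeq^\pi$ (Theorem 2).

Section 2 fixes the framework and Section 3 defines the rules. Section 4 contains the axioms and the main theorem. Section 5 treats incomplete preferences, and Section 6 graded criteria. Sections 7 and 8 discuss earlier work and conclude. All proofs are in the appendix.

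## 2. A Framework for Combining Arguments

**Definition 1.** A *domain* is a join-semilattice $S$ with a least element. Its elements are called *options*. We write $\cup$ for the join, $\subseteq$ for the order and $\emptyset$ for the least element.

Power sets of any size are domains. So are algebras of sets, and the fuzzy subsets of a set under pointwise maximum. These examples are distributive lattices. Any union-closed family of sets containing the empty set is also a domain, and it need not be distributive.

**Example 1** (Nora's flat). *In Nora's town a central location always comes with noise, and a roof terrace with many stairs. The descriptions that she can assess are unions of such bundles. She has no opinion on a central location taken alone, so her preferences contain no ranking of individual arguments.*

**Definition 2.** Let $L$ be a totally ordered set with least element $0$. A *possibility measure* on $S$ is a map $m:S\to L$ such that $m(\emptyset)=0$ and $m(A\cup B)=\max(m(A),m(B))$.

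No normalization is required. On an infinite domain, $L$ need not be a set of real numbers, and nothing is said about infinite unions.

A relation $\succeq$ on $S$ has strict part $\succ$ and symmetric part $\sim$. It is *complete* if $A\succeq B$ or $B\succeq A$ for all $A,B$, in which case it is reflexive. A *weak order* is a complete and transitive relation. A relation $\succeq'$ *refines* $\succeq$ if $A\succ B$ implies $A\succ' B$. We identify relations with subsets of $S\times S$.

## 3. Qualitative Bipolar Decision Rules

### 3.1 The Bipolar Possibility Rule

**Definition 3.** A relation on $S$ is a *BiPoss rule* if there are possibility measures $p$ and $c$, with values in a common scale, such that

$$A\succeq B\iff \max(p(A),c(B))\ge\max(p(B),c(A)).$$

The measure $p$ evaluates the pros of an option and $c$ its cons. The rule $\succeq^\pi$ is the case $p(A)=\max_{A^+}\pi$ and $c(A)=\max_{A^-}\pi$. Definition 3 also allows one indivisible feature to be both attractive and repellent.

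### 3.2 Rules with Imprecise Importance

**Definition 4.** A relation on $S$ is a *four-measure rule* if there are possibility measures $\underline p,\overline p,\underline c,\overline c$, with values in a common scale and with $\max(\underline p,\underline c)\le\max(\overline p,\overline c)$, such that

$$A\succeq B\iff \max(\overline p(A),\overline c(B))\ge\max(\underline p(B),\underline c(A)).\tag{1}$$

It is an *interval rule* if the measures can be chosen with $\underline p\le\overline p$ and $\underline c\le\overline c$.

BiPoss rules are the case $\underline p=\overline p$, $\underline c=\overline c$. If each argument $x$ of a finite set has one polarity and an interval of importance $[\ell(x),u(x)]$, we obtain the interval rule

$$A\succeq B\iff\max_{A^+\cup B^-}u\ \ge\max_{B^+\cup A^-}\ell.\tag{2}$$

An option then wins strictly only if some reason on its side certainly outweighs every reason on the other side.

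**Example 2** (Omar's commute). *Omar values a garden more than a balcony, but cannot say how a long commute compares with either. Give the two pros the intervals $[2,2]$ and $[1,1]$, and the con the interval $[1,2]$. Rule (2) gives $\{garden\}\succ\{balcony\}$, although $\{garden,commute\}\sim\emptyset$ and $\{balcony,commute\}\sim\emptyset$. No rule $\succeq^\pi$ does this.*

## 4. Axioms for Bipolar Comparison on an Arbitrary Domain

### 4.1 Negligibility and Closeness

The first two axioms are due to DFB. All variables range over $S$.

**Global Negligibility (GNEG).** $A\succ B$ and $C\succ D$ $\Rightarrow$ $A\cup C\succ B\cup D$.

**Global Closeness Preservation (GCLO).** $A\succeq B$ and $C\succeq D$ $\Rightarrow$ $A\cup C\succeq B\cup D$.

We change the second premise of GCLO.

**Contextual Closeness Preservation (CCLO).**

$$A\succeq B\ \text{ and }\ (A\cup B)\cup C\succeq(A\cup B)\cup D\ \Rightarrow\ A\cup C\succeq B\cup D.$$

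Now $C$ and $D$ are compared in the presence of everything that was at stake between $A$ and $B$. If $D$ shows no advantage in that context, it cannot overturn the comparison of $A$ with $B$.

Omar violates this axiom. Take $A=\{balcony,commute\}$, $B=C=\emptyset$ and $D=\{garden\}$. Both premises hold, but $D\succ A$.

**Proposition 1.**

1. *Every four-measure rule is complete and satisfies GNEG and GCLO. Every BiPoss rule satisfies CCLO.*
2. *For a reflexive relation, CCLO implies GCLO. For a reflexive and transitive relation, the two axioms are equivalent.*

BiPoss rules are not transitive in general. By the second item, CCLO can be read as GCLO together with a weak substitute for transitivity.

### 4.2 The Representation Theorem

Our main tool concerns a set $R$ of comparisons that a rule must accept and a set $Q$ of comparisons that it must reject. Call $Q\subseteq S\times S$ *union-closed* if $(A,B),(C,D)\in Q$ implies $(A\cup C,B\cup D)\in Q$.

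**Proposition 2** (Separation). *Let $R$ be a reflexive relation on a domain $S$, and let $Q$ be union-closed and disjoint from $R$.*

1. *If $R$ satisfies CCLO, some BiPoss rule contains $R$ and is disjoint from $Q$.*
2. *If $R$ satisfies GCLO, some four-measure rule contains $R$ and is disjoint from $Q$. If $S$ is a distributive lattice, it can be taken to be an interval rule.*

**Theorem 1.** *Let $\succeq$ be a relation on any domain $S$.*

1. *It is a BiPoss rule if and only if it is complete and satisfies GNEG and CCLO.*
2. *It is a four-measure rule if and only if it is complete and satisfies GNEG and GCLO. If $S$ is a distributive lattice, these are exactly the interval rules.*

**Proposition 3.** *In each part of Theorem 1 the three axioms are independent, already on the power set of two arguments. On some five-element domain there is a four-measure rule that is not an interval rule.*

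### 4.3 The Case of Finitely Many Boolean Arguments

Let $S=2^X$ with $X$ finite. Given $\succeq$, let $X^+$, $X^-$ and $X^0$ consist of the $x$ with $\{x\}\succ\emptyset$, $\emptyset\succ\{x\}$ and $\{x\}\sim\emptyset$, respectively. We recall the following axioms of DFB.

**Clarity of Arguments (CA).** $X=X^+\cup X^-\cup X^0$.

**Status Quo Consistency (SQC).** For $x\in X^0$: $A\succeq B\Leftrightarrow A\cup\{x\}\succeq B\Leftrightarrow A\succeq B\cup\{x\}$.

**Positive and Negative Monotony.** If $A\succeq B$, then $A\cup C\succeq B\setminus C'$ for all $C,C'\subseteq X^+$, and $A\setminus C\succeq B\cup C'$ for all $C,C'\subseteq X^-$.

**$\mathbb X$-monotony.** If $\{x'\}\succeq\{x\}$ and $x,x'\notin A$, then

$$\begin{aligned}A\cup\{x\}\succ B&\Rightarrow A\cup\{x'\}\succ B,& A\cup\{x\}\sim B&\Rightarrow A\cup\{x'\}\succeq B,\\ B\succ A\cup\{x'\}&\Rightarrow B\succ A\cup\{x\},& B\sim A\cup\{x'\}&\Rightarrow B\succeq A\cup\{x\}.\end{aligned}$$

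**Positive and Negative Cancellation (POSC, NEGC).** If $\{x,y\}\sim\emptyset$ and $\{z,y\}\sim\emptyset$, then $\{x\}\sim\{z\}$. POSC requires this for $x,z\in X^+$ and $y\in X^-$. NEGC requires it for $x,z\in X^-$ and $y\in X^+$.

**Theorem 2.** *For a relation $\succeq$ on $2^X$, with $X$ finite, the following are equivalent.*

1. *It equals $\succeq^\pi$ for some choice of polarities and some $\pi$, possibly identically $0$.*
2. *It is complete and satisfies GNEG, CCLO and SQC.*
3. *It is complete and satisfies GNEG, GCLO, SQC, $\mathbb X$-monotony, POSC and NEGC.*

*In items 2 and 3, completeness may be replaced by the conjunction of reflexivity, CA, and Positive and Negative Monotony.*

Item 3 consists of seven of the fifteen conditions of DFB, so Theorem 2 contains their theorem. Their non-triviality axiom serves only to exclude $\pi\equiv0$. The remaining seven can be deleted simultaneously: reflexivity, quasi-transitivity, CA, weak unanimity, Positive and Negative Monotony, and the weak ordering of individual arguments. By the last sentence of Theorem 2, one may instead delete completeness from their list.

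## 5. Giving Up Completeness

A committee, or one person unsure of her priorities, may accept a comparison only when every rule in some family accepts it. The resulting relations are characterized without any assumption of transitivity or monotony.

**Theorem 3.** *A relation $\succeq$ on a domain is the intersection of a nonempty family of BiPoss rules if and only if it is reflexive and satisfies CCLO. Such a relation satisfies GNEG if and only if the family can be chosen to contain a rule that refines $\succeq$.*

*Both statements remain true with GCLO in place of CCLO and four-measure rules in place of BiPoss rules. On a distributive lattice, these can be taken to be interval rules.*

By Proposition 1, every reflexive and transitive relation satisfying GCLO is therefore an intersection of BiPoss rules. The Pareto rule of DFB is one example.

One may also record only the strict preferences on which all the rules agree. Negligibility then plays the leading role.

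**Theorem 4.** *Let $\gg$ be a relation on a domain. It is the intersection of the strict parts of a nonempty family of BiPoss rules if and only if it is irreflexive, union-closed, and satisfies*

$$A\cup C\gg B\cup D\ \text{ and }\ A\cup B\cup C=A\cup B\cup D\ \Rightarrow\ A\gg B.\tag{3}$$

On a finite power set, the worst-case size of the family in Theorem 3 can be found exactly.

**Proposition 4.** *Let $|X|=n\ge1$. Put $d_n=\binom{2n}{n}$ if $n$ is odd, and $d_n=\binom{2n}{n}-\binom{n}{n/2}$ if $n$ is even. Every reflexive relation on $2^X$ satisfying CCLO is the intersection of at most $d_n$ BiPoss rules. Some such relation is not the intersection of fewer than $d_n$ rules, even if four-measure rules are allowed.*

## 6. Criteria with Graded Bipolar Scales

If each criterion receives a positive grade and a negative grade separately, the options form a product of chains with least elements, and Theorem 1 applies. The problem raised in the conclusion of DFB is different, because each criterion receives a single grade, which lies above, at or below a neutral value. Unions are then only partly defined.

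Let $X$ be a finite set of criteria. Each $x\in X$ has a totally ordered scale $V_x$, of any cardinality, with a neutral value $0_x$. Decisions are the elements of $\mathcal D=\prod_xV_x$, ordered coordinatewise, and $\mathbf 0$ is the neutral decision.

Two decisions are *compatible* if no criterion is above neutral in one and below neutral in the other. Their union $a\sqcup b$ then takes, on each criterion, the grade farther from neutral.

**Definition 5.** Consider maps $\pi_x:V_x\to L$ that vanish at $0_x$ and do not decrease as the grade moves away from $0_x$ on either side. Put

$$p(a)=\max_{x:\,a_x>0_x}\pi_x(a_x),\qquad c(a)=\max_{x:\,a_x<0_x}\pi_x(a_x).$$

The relation on $\mathcal D$ given by the inequality of Definition 3 is a *graded BiPoss rule*.

A decision is *elementary* if it has at most one non-neutral grade. It is positive or negative according to that grade. For elementary $e$, let $e^+$ be $e$ if $e$ is positive and $\mathbf 0$ otherwise, and define $e^-$ symmetrically. For compatible elementary decisions, put

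$$e\trianglerighteq f\iff e^+\sqcup f^-\succeq f^+\sqcup e^-.$$

This is the comparison of strength used by DFB. It never relates incompatible decisions.

**Monotony.** $a\succeq b$, $a'\ge a$ and $b\ge b'$ $\Rightarrow$ $a'\succeq b'$.

**Four-Term Grounding.** If $e\trianglerighteq f\trianglerighteq g\trianglerighteq h$, and $e$ and $h$ are compatible, then $e\trianglerighteq h$.

**Theorem 5.** *A relation on $\mathcal D$ is a graded BiPoss rule if and only if it is complete, satisfies Monotony and Four-Term Grounding, and satisfies GNEG and GCLO whenever the unions involved exist. The statement becomes false if grounding is required only for chains of three terms.*

## 7. Related Works

The closest results are Theorem 1 of DFB and its precursor (Dubois & Fargier, 2006). The rule $\succeq^\pi$, GNEG, GCLO and the axioms recalled in Section 4.3 come from that work. The passage from elementary to arbitrary decisions in our proof of Theorem 5 follows the argument of DFB. Dubois and Fargier (2010) outline an extension to non-Boolean arguments. We know of no earlier representation theorem for the graded rule, or for the rule on general domains.

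For reasons of one sign, Dubois (1986) characterizes comparative possibility. Dubois and Fargier (2004) allow intransitive indifference, in monotonic relations generated by a relation on states. Comparing intervals by their endpoints goes back to the interval orders of Fishburn (1970).

Several earlier results resemble Theorem 3. Dubois, Fargier and Prade (1998) represent acceptance preorders by families of complete ones. Chambers, Miller and Yenmez (2020), extending Kreps (1979), represent incomplete preferences on lattices by closure operators. Gaubert and Katz (2009) prove separation theorems for max-plus polar cones, and Akian, Allamigeon, Gaubert and Sergeev (2023) describe the signed parts of these cones. The relations underlying these results are transitive and increase with inclusion, while bipolar comparisons in general have neither property. Separation by means of an extremal element is a familiar device in the max-plus literature, where the inequality of Definition 3 also appears as the comparison of symmetrized numbers.

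Eiter, Ibaraki and Makino (1998, 2002) study Boolean functions whose true and false sets are both closed under intersection, and relate them to decision lists. The alternating descent in the proof of Proposition 2(2) is that idea, with unions in place of intersections. On a finite power set, the four-measure statement of Theorem 1 is essentially a translation of their description. The BiPoss and interval statements require further arguments, which relate a comparison to its reverse.

## 8. Conclusion

On any domain with unions and an empty option, completeness, GNEG and CCLO force a common ordinal scale for pros and cons, together with the bipolar possibility rule on that scale. Dropping completeness and GNEG, while keeping reflexivity, gives the unanimity of a family of such rules. Weakening CCLO to GCLO gives four-measure rules, which on distributive lattices express imprecise importance.

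We have not treated the lexicographic refinements of DFB. They count arguments, and it remains to be seen what should replace counting on a general domain.

## Appendix A. Proofs

Let $T=S\times S$, with coordinatewise order $\le$ and join $\vee$. Meets, where they exist, are written $\wedge$. For $s=(A,B)$ put $\tilde s=(B,A)$, and let $\Delta=\{s:s=\tilde s\}$.

A relation $R\subseteq T$ is reflexive when $\Delta\subseteq R$, and it satisfies GCLO when it is closed under $\vee$. Taking $r=(A,B)$ and $s=(A\cup C,B\cup D)$ shows that CCLO is equivalent to

$$r\in R,\quad r\le s,\quad s\vee\tilde r\in R\quad\Longrightarrow\quad s\in R.\tag{4}$$

*Proposition 1.* (1) For $s=(A,B)$, let $f(s)$ and $g(s)$ be the left and right sides of the inequality in (1). Both $f$ and $g$ turn joins into maxima. Hence the rule $H=\{s:f(s)\ge g(s)\}$ and its complement are both closed under $\vee$. In particular GCLO holds.

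The condition on the four measures says that $\Delta\subseteq H$. If $s$ and $\tilde s$ were both outside $H$, so would be $s\vee\tilde s\in\Delta$. Thus $H$ is complete. So $A\succ B$ means $(B,A)\notin H$, and GNEG follows.

For a BiPoss rule, $g(s)=f(\tilde s)$. Put $\alpha=f(A,B)$, $\beta=f(B,A)$, $\gamma=f(C,D)$ and $\delta=f(D,C)$. The premises of CCLO read $\alpha\ge\beta$ and $\max(\alpha,\beta,\gamma)\ge\max(\alpha,\beta,\delta)$. They give $\max(\alpha,\gamma)\ge\max(\beta,\delta)$, which is its conclusion.

(2) Assume reflexivity and CCLO. Taking $D=C$ shows that a weak preference survives when the same option is added to both sides. So $C\succeq D$ implies the second premise of CCLO, and GCLO follows.

Conversely, assume reflexivity, transitivity and GCLO. The premises of CCLO give

$$A\cup C\ \succeq\ A\cup B\cup C\ \succeq\ A\cup B\cup D\ \succeq\ B\cup D.$$

The first step adds $A\cup C$ to both sides of $A\succeq B$, and the last adds $B\cup D$. Transitivity concludes. ∎

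*Proposition 2.* We first suppose that $S$ is finite. It is then a lattice with a greatest element.

**Part 1, finite case.** Let $W_0$ be the greatest element of $S$. Given $W_{i-1}$, let

$$T_i=\{s\in T:s\le(W_{i-1},W_{i-1})\}.$$

If $Q\cap T_i$ is empty, stop and put $k=i-1$. Otherwise the join $q_i$ of $Q\cap T_i$ belongs to $Q\cap T_i$, and so to $T_i\setminus R$. Choose a maximal element $t_i=(U_i,V_i)$ of $T_i\setminus R$ with $t_i\ge q_i$, and put $W_i=U_i\wedge V_i$.

By reflexivity $U_i\ne V_i$. So $W_i$ is strictly below $W_{i-1}$, and the process stops. For $1\le i\le k$ we have

$$s\le t_i\text{ and }\tilde s\le t_i\iff s\in T_{i+1},\tag{5}$$

$$r\in R\text{ and }r\le t_i\ \Longrightarrow\ \tilde r\le t_i.\tag{6}$$

Statement (5) follows from the definition of $W_i$. For (6), note that $t_i\vee\tilde r$ lies in $T_i$, and lies outside $R$ by (4). By maximality it equals $t_i$.

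Define

$$p(A)=\max\{k+1-i:A\not\subseteq U_i\},\qquad c(A)=\max\{k+1-i:A\not\subseteq V_i\},$$

with $i$ ranging over $1,\dots,k$. These are possibility measures, because $A\cup B\not\subseteq U$ if and only if $A\not\subseteq U$ or $B\not\subseteq U$. Their BiPoss rule is

$$H=\{s:f(s)\ge f(\tilde s)\},\qquad\text{where } f(s)=\max\{k+1-i:s\not\le t_i\}.$$

Fix $s\in T$, and let $i\le k+1$ be the largest index with $s\in T_i$. By (5), both $s$ and $\tilde s$ lie below $t_j$ for all $j<i$. If $i=k+1$, then $f(s)=f(\tilde s)=0$. So $s\in H$, and $s\notin Q$ by the stopping condition.

If $i\le k$, then by (5) the pairs $s$ and $\tilde s$ are not both below $t_i$.

- If $s\in R$, then $s\not\le t_i$ by (6). So $f(s)=k+1-i\ge f(\tilde s)$, and $s\in H$.
- If $s\in Q$, then $s\le q_i\le t_i$, and hence $\tilde s\not\le t_i$. So $f(s)<k+1-i=f(\tilde s)$, and $s\notin H$.

Thus $H$ contains $R$ and is disjoint from $Q$.

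**Part 2, finite case.** Let $r_0$ be the greatest element of $T$, which is in $R$. Given $r_{i-1}$, stop with $k=i-1$ if no element of $Q$ lies below it. Otherwise let $q_i$ be the join of the elements of $Q$ below $r_{i-1}$. Let $r_i$ be the join of the elements of $R$ below $q_i$, which include $(\emptyset,\emptyset)$.

Then $q_i\in Q$ and $r_i\in R$. The sequence $r_0>q_1>r_1>q_2>\cdots$ is therefore strictly decreasing, and it stops. Choose any $z_i\in T$ with $z_i\wedge q_i=r_i$, for instance $z_i=r_i$. With $i$ ranging over $1,\dots,k$, define

$$f(s)=\max\{k+1-i:s\not\le q_i\},\qquad g(s)=\max\{k+1-i:s\not\le z_i\}.$$

- Let $s\in R$. For every $i$, $s\le q_i$ implies $s\le r_i\le z_i$. Hence $f(s)\ge g(s)$.
- Let $s\in Q$. Then $s\le q_1$; take the largest $i$ with $s\le q_i$. By construction $s\not\le r_i$, so $s\not\le z_i$. Hence $f(s)\le k-i<g(s)$.

Both $f$ and $g$ are possibility measures on $T$. Put

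$$\overline p(A)=f(A,\emptyset),\quad\overline c(A)=f(\emptyset,A),\quad\underline c(A)=g(A,\emptyset),\quad\underline p(A)=g(\emptyset,A).$$

Then the inequality in (1) is $f(A,B)\ge g(A,B)$. Since $\Delta\subseteq R$, we have $\max(\underline p,\underline c)\le\max(\overline p,\overline c)$. This gives the required four-measure rule.

If $S$ is distributive, take $z_i=r_i\vee\tilde q_i$. The pair $\tilde q_i\wedge q_i$ is in $\Delta\subseteq R$ and lies below $q_i$, so it lies below $r_i$. Therefore

$$z_i\wedge q_i=r_i\vee(\tilde q_i\wedge q_i)=r_i,$$

and this choice is allowed. Now $s\le q_i$ implies $\tilde s\le z_i$, so $g(\tilde s)\le f(s)$ for all $s$. Taking $s=(A,\emptyset)$ and $s=(\emptyset,A)$ gives $\underline p\le\overline p$ and $\underline c\le\overline c$.

**Infinite domains.** Let $\mathcal F$ be the family of finite subsemilattices of $S$ containing $\emptyset$. For the interval statement, use finite sublattices containing $\emptyset$. Finitely generated semilattices and finitely generated distributive lattices are finite, so every finite subset of $S$ lies in a member of $\mathcal F$. The hypotheses on $R$ and $Q$ pass to their restrictions to each $F\in\mathcal F$.

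Let $E$ be the set of formal symbols $\underline p(A),\overline p(A),\underline c(A),\overline c(A)$ for $A\in S$. For $F\in\mathcal F$, let $K_F\subseteq\{0,1\}^{E\times E}$ be the set of binary relations whose restriction to the symbols over $F$ is a weak order with the following properties.

- The four symbols over $\emptyset$ are least.
- For each of the four measure names $m$, the symbol $m(A\cup B)$ is equivalent to the greater of $m(A)$ and $m(B)$.
- The inequalities or equalities between measures that define the required kind of rule hold.
- The inequality in (1) holds on $R\cap F^2$ and fails on $Q\cap F^2$.

Each $K_F$ is closed in the product topology, since membership depends on finitely many coordinates. It is nonempty by the finite case. Also $K_{F'}\subseteq K_F$ whenever $F\subseteq F'$, so these sets have the finite intersection property.

By Tychonoff's theorem they have a common element, which is a weak order on $E$. Let $L$ be its ordered set of equivalence classes, and send each symbol to its class. This defines the required measures on $S$. ∎

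*Theorem 1.* Necessity is Proposition 1. Conversely, let $R$ be the relation $\succeq$ and let $Q=T\setminus R$. By completeness, $R$ is reflexive and $Q=\{(A,B):B\succ A\}$. By GNEG, $Q$ is union-closed. Proposition 2 gives a rule of the required kind that contains $R$ and is disjoint from its complement. This rule equals $R$. ∎

*Proposition 3.* Take $S=2^{\{x,y\}}$.

- Equality satisfies GNEG, GCLO and CCLO, but is not complete.
- The relation containing all pairs except $(\emptyset,\{x\})$ and $(\emptyset,\{y\})$ is complete. It satisfies (4), since its only member below an excluded pair is $(\emptyset,\emptyset)$. So it satisfies CCLO and GCLO. It violates GNEG, because $\{x,y\}\sim\emptyset$.
- The relation containing all pairs except $(\emptyset,\{x,y\})$ is complete and satisfies GNEG. It violates GCLO, and hence CCLO.

For the second claim, let $B=\{1\}$, $V=\{1,2\}$, $U=\{2,3\}$ and $S=\{\emptyset,B,V,U,\{1,2,3\}\}$. The relation

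$$R=\Delta\cup\{(U\cup C,B\cup C):C\in S\}$$

is reflexive and union-closed. It does not contain $(U,V)$, because the only $C\in S$ contained in both $U$ and $V$ is $\emptyset$. By Proposition 2, some four-measure rule has $U\succeq B$ but not $U\succeq V$.

Suppose that an interval rule has $U\succeq B$, and put $\lambda=\max(\overline p(U),\overline c(V))$. Since $B\subseteq V$, (1) gives $\underline p(B)\le\lambda$ and $\underline c(U)\le\lambda$. Since $V\subseteq B\cup U$, we get $\underline p(V)\le\max(\underline p(B),\overline p(U))\le\lambda$. Hence $U\succeq V$. So the rule found above is not an interval rule. ∎

*Theorem 2.* The rule $\succeq^\pi$ is complete and satisfies GNEG, GCLO and CCLO by Proposition 1. It satisfies all the axioms recalled in Section 4.3 by Propositions 2 and 3 of DFB, and trivially so when $\pi\equiv0$.

Assume item 2 or item 3. By Theorem 1, $\succeq$ is an interval rule. Under item 2 we may take $\underline p=\overline p$ and $\underline c=\overline c$. By completeness, $X^+$, $X^-$ and $X^0$ partition $X$. By SQC, the elements of $X^0$ can be deleted from any comparison. Give them importance $0$ and either polarity, and disregard them from now on.

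Write $m(x)$ for $m(\{x\})$. From (1),

$$\underline c(x)\le\overline c(x)<\underline p(x)\le\overline p(x)\quad(x\in X^+),\qquad \underline p(x)\le\overline p(x)<\underline c(x)\le\overline c(x)\quad(x\in X^-).$$

Expand both sides of (1) as maxima over individual arguments. Each $c$-term of a pro, and each $p$-term of a con, faces a strictly larger term on the other side. None of these terms attains the overall maximum, so all of them can be deleted without changing the comparison.

What remains is (2), with $[\ell,u]=[\underline p,\overline p]$ on $X^+$ and $[\ell,u]=[\underline c,\overline c]$ on $X^-$. Moreover $\ell>0$. Under item 2 we have $\ell=u$, and item 1 follows.

Under item 3, write $x\sqsupseteq y$ for $u(x)\ge\ell(y)$. This relation is complete, and its strict part, given by $\ell(x)>u(y)$, is transitive. Let $\approx$ be its symmetric part. By (2), $x\approx y$ means $\{x\}\sim\{y\}$ when the polarities agree, and $\{x,y\}\sim\emptyset$ when they differ.

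Let $x\approx y\approx z$ with $x,y,z$ distinct. We show that $x\approx z$.

- If $x$ and $y$ have the same polarity, then $\{x\}\sim\{y\}$. The two indifference clauses of $\mathbb X$-monotony let us replace $y$ by $x$ in $\{y\}\sim\{z\}$ or in $\{y,z\}\sim\emptyset$, whichever applies.
- If $y$ and $z$ have the same polarity, the argument is symmetric.
- Otherwise $x$ and $z$ have the same polarity, opposite to that of $y$, and POSC or NEGC applies.

A complete relation whose strict and symmetric parts are both transitive is a weak order. So $\sqsupseteq$ is represented by a map $\pi$ into the positive integers. Since $\ell>0$, (2) says that for each $y\in B^+\cup A^-$ there is $x\in A^+\cup B^-$ with $x\sqsupseteq y$. This is $A\succeq^\pi B$.

It remains to derive completeness from reflexivity, CA, SQC, Positive and Negative Monotony, and GNEG. By CA and SQC we may assume $A,B\subseteq X^+\cup X^-$. Start from $A\cup B\succeq A\cup B$, and delete cons on the left and pros on the right. This gives

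$$A\cup B^+\succeq B\cup A^-\qquad\text{and}\qquad B\cup A^+\succeq A\cup B^-.$$

If both were strict, GNEG would give $A\cup B\succ A\cup B$, which is impossible. So $B\cup A^-\succeq A\cup B^+$ or $A\cup B^-\succeq B\cup A^+$. Deleting cons on the left and pros on the right again gives $B\succeq A$ or $A\succeq B$. ∎

*Theorem 3.* Reflexivity and CCLO are preserved by intersections, so they are necessary. Suppose that $R$ has both properties, and consider all BiPoss rules containing $R$. The rule with $p=c=0$ is one of them. For each $s\notin R$, Proposition 2 with $Q=\{s\}$ gives one that excludes $s$. Their intersection is therefore $R$.

If GNEG holds, apply Proposition 2 with $Q=\{(A,B):B\succ A\}$. The resulting rule belongs to this family and refines $R$.

Conversely, let a rule $\succeq'$ contain and refine $R$. Then $A\succ B$ holds exactly when $A\succeq B$ and $A\succ' B$. Both conditions are preserved by unions, by Proposition 1, so GNEG holds.

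The statements for GCLO follow in the same way from part 2 of Proposition 2. ∎

*Theorem 4.* The strict part of a BiPoss rule is irreflexive and union-closed. It also satisfies (3). Indeed, if $A\succ B$ fails, then $B\succeq A$, and the equality in (3) together with CCLO gives $B\cup D\succeq A\cup C$. All three properties pass to intersections of nonempty families.

Conversely, let $Q=\{(V,U):U\gg V\}$, which is union-closed. Fix $A,B$ such that $A\gg B$ fails. Put $r=(B,A)$ and

$$R=\Delta\cup\{s:r\le s\text{ and }s\vee\tilde r\in\Delta\}.$$

Then $r\in R$. Irreflexivity and (3) show that $R$ is disjoint from $Q$.

We check (4). Let $t\in R$, $t\le s$ and $s\vee\tilde t\in R$. If $t\in\Delta$, then $s=s\vee\tilde t\in R$. Otherwise $r\le t\le s$, and $t\vee\tilde r=\tilde t\vee r$ because this pair is in $\Delta$. Joining both sides with $s$ gives $s\vee\tilde r=s\vee\tilde t\in R$. Either clause in the definition of $R$ now gives $s\vee\tilde r\in\Delta$. Hence $s\in R$.

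By Proposition 2, some BiPoss rule contains $R$ and is disjoint from $Q$. Since this rule is complete, its strict part contains $\gg$. Since it contains $r$, its strict part omits $(A,B)$. Take one such rule for each pair outside $\gg$. The family is nonempty, because $(\emptyset,\emptyset)$ is such a pair, and the intersection of its strict parts is $\gg$. ∎

*Proposition 4.* Here $T$ is a Boolean lattice of rank $2n$, in which $(A,B)$ has rank $|A|+|B|$. The set $T\setminus\Delta$ has exactly $d_n$ elements of rank $n$. We partition it into $d_n$ chains by the standard matching argument for Sperner's theorem.

Let $j<n$. A pair $s\notin\Delta$ of rank $j$ has $2n-j$ upper covers, and the only one that can lie in $\Delta$ is $s\vee\tilde s$. So it has at least $2n-j-1\ge j+1$ upper covers outside $\Delta$. A pair of rank $j+1$ has $j+1$ lower covers.

Counting edges verifies the condition of Hall's marriage theorem. So rank $j$ of $T\setminus\Delta$ can be matched into rank $j+1$ of $T\setminus\Delta$. Complementing both coordinates gives downward matchings above rank $n$. Together the matchings partition $T\setminus\Delta$ into chains, each containing exactly one element of rank $n$.

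Let $R$ be reflexive and satisfy CCLO. For each chain $K$, the set $K\setminus R$ is union-closed, so some BiPoss rule contains $R$ and excludes $K\setminus R$. The intersection of these $d_n$ rules is $R$.

For the lower bound, let $R$ consist of $\Delta$ and all pairs of rank greater than $n$. It satisfies (4): if $r\in\Delta$ then $s\vee\tilde r=s$, and if $r$ has rank greater than $n$ then so does $s$.

Each of the $d_n$ pairs of rank $n$ outside $\Delta$ must be excluded by some rule of the family. A four-measure rule that excludes two of them also excludes their join, which is in $R$. So at least $d_n$ rules are needed. ∎

*Theorem 5.* **Necessity.** A graded BiPoss rule is complete. Its maps $p$ and $c$ turn existing unions into maxima, which gives GNEG and GCLO. The map $p$ is nondecreasing and $c$ is nonincreasing, which gives Monotony. For compatible elementary decisions, $e\trianglerighteq f$ means $\max(p(e),c(e))\ge\max(p(f),c(f))$, which gives grounding.

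**Sufficiency.** By completeness, $\trianglerighteq$ is reflexive and relates any two compatible elementary decisions in at least one direction. We claim that

$$e_0\trianglerighteq e_1\trianglerighteq\dots\trianglerighteq e_k\ \text{ with $e_0,e_k$ compatible}\quad\Longrightarrow\quad e_0\trianglerighteq e_k.$$

For $k\le3$ this is grounding, with terms repeated if necessary. Let $k\ge4$. If one of the pairs $(e_0,e_2)$, $(e_0,e_3)$, $(e_1,e_3)$ is compatible, grounding shortens the chain, and induction applies. If none is, then $e_0,\dots,e_3$ all concern the same criterion, with $e_0,e_1$ of one sign and $e_2,e_3$ of the other. This contradicts $e_1\trianglerighteq e_2$, and the claim is proved.

So the transitive closure of $\trianglerighteq$ is a preorder that agrees with $\trianglerighteq$ on compatible pairs. Every partial order extends to a linear order (Szpilrajn, 1930). Apply this to the quotient of the preorder, obtaining a scale $L$ and a quotient map $\pi$. For compatible $e,f$ we then have

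$$e\trianglerighteq f\iff\pi(e)\ge\pi(f).$$

By reflexivity and Monotony, $e\trianglerighteq f$ whenever $f$ lies between $\mathbf 0$ and $e$. So $\pi(\mathbf 0)$ is the least element of $L$, and $\pi$ induces maps $\pi_x$ as in Definition 5.

The *components* of a decision are the elementary decisions that retain one of its non-neutral grades. Given $a$ and $b$, let $F$ consist of $\mathbf 0$, the positive components of $a$ and the negative components of $b$. Define $G$ in the same way with $a$ and $b$ exchanged. Every member of $F$ is compatible with every member of $G$. We must show that $a\succeq b$ if and only if $\max_F\pi\ge\max_G\pi$.

Choose $e\in F$ maximizing $\pi$, and consider the pairs

$$(e^+\sqcup g^-,\ g^+\sqcup e^-),\qquad g\in G.$$

Their first members are built from components of $a$, and their second members from components of $b$. So all unions of these pairs exist. Their total union $(a',b')$ satisfies $a'\le a$ and $b'\ge b$, since $a'$ retains every negative component of $a$ and $b'$ every positive component of $b$.

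- If $\pi(e)\ge\max_G\pi$, each pair is a weak preference. GCLO gives $a'\succeq b'$, and Monotony gives $a\succeq b$.
- If $\pi(e)>\max_G\pi$, each pair is a strict preference. GNEG gives $a'\succ b'$. Then $b\succeq a$ is impossible, since Monotony would give $b'\succeq a'$.

The first item proves one direction. The second, with $a$ and $b$ exchanged, proves the other.

**Three terms do not suffice.** Take two criteria with scale $\{-,0,+\}$, and call the non-neutral elementary decisions $x_+,x_-,y_+,y_-$. Give $x_+$ the interval $[2,2]$, give $y_+$ the interval $[1,1]$, and give $x_-$ and $y_-$ the interval $[1,2]$. Compare decisions by applying (2) to their sets of components. This relation is complete and satisfies Monotony, GNEG and GCLO.

Among compatible pairs, $e\trianglerighteq f$ fails only when $e=\mathbf 0\ne f$ or $(e,f)=(y_+,x_+)$. The only elementary decisions compatible with both $y_+$ and $x_+$ are these two and $\mathbf 0$. So grounding holds for chains of three terms.

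However, $y_+\trianglerighteq x_-\trianglerighteq y_-\trianglerighteq x_+$, while $y_+\trianglerighteq x_+$ fails. The relation violates Four-Term Grounding, and so it is not a graded BiPoss rule. ∎

## References

Akian, M., Allamigeon, X., Gaubert, S., & Sergeev, S. (2023). Signed tropicalization of polar cones. arXiv:2305.05637.

Chambers, C. P., Miller, A. D., & Yenmez, M. B. (2020). Closure and preferences. *Journal of Mathematical Economics*, 88, 161–166.

Dubois, D. (1986). Belief structures, possibility theory and decomposable confidence measures on finite sets. *Computers and Artificial Intelligence*, 5, 403–416.

Dubois, D., & Fargier, H. (2004). A unified framework for order-of-magnitude confidence relations. In *Proceedings of UAI 2004*. arXiv:1207.4117.

Dubois, D., & Fargier, H. (2006). Qualitative decision making with bipolar information. In *Proceedings of KR 2006*.

Dubois, D., & Fargier, H. (2010). Qualitative bipolar decision rules: Toward more expressive settings. In *Preferences and Decisions*. Springer.

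Dubois, D., Fargier, H., & Bonnefon, J.-F. (2008). On the qualitative comparison of decisions having positive and negative features. *Journal of Artificial Intelligence Research*, 32, 385–417. arXiv:1401.3444.

Dubois, D., Fargier, H., & Prade, H. (1998). Comparative uncertainty, belief functions and accepted beliefs. In *Proceedings of UAI 1998*. arXiv:1301.7371.

Eiter, T., Ibaraki, T., & Makino, K. (1998). Double Horn functions. *Information and Computation*, 144, 155–190.

Eiter, T., Ibaraki, T., & Makino, K. (2002). Decision lists and related Boolean functions. *Theoretical Computer Science*, 270, 493–524.

Fishburn, P. C. (1970). Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology*, 7, 144–149.

Gaubert, S., & Katz, R. D. (2009). The tropical analogue of polar cones. *Linear Algebra and its Applications*, 431, 608–625.

Kreps, D. M. (1979). A representation theorem for "preference for flexibility". *Econometrica*, 47, 565–577.

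Lewis, D. (1973). *Counterfactuals*. Blackwell.

Szpilrajn, E. (1930). Sur l'extension de l'ordre partiel. *Fundamenta Mathematicae*, 16, 386–389.

Tversky, A., & Kahneman, D. (1992). Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty*, 5, 297–323.
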